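# Max K-armed bandit without stationarity: sharp regret rates and a threshold on the tail indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the max K-armed bandit problem with second-order Pareto rewards whose tail index and scale may change arbitrarily at every round, provided that one arm keeps the heaviest tail. We propose an anytime algorithm with two guarantees. First, when the tail indices of the arms are separated and the best one is a constant $\alpha^*$, its extreme regret is $O(n^{-(1-1/\alpha^*)}\log n)$. This improves the main bound of Achab et al. (2017) and removes their assumption of identically distributed rewards. Second, when the indices are only known to lie in $[\alpha_-,\alpha_+]$, with no separation, its relative regret is minimax optimal up to a constant factor. The optimal rate is polynomial if $\alpha_+<2\alpha_-$, is $(\log n)^{-1/2}$ if $\alpha_+=2\alpha_-$, and does not vanish if $\alpha_+>2\alpha_-$.

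## 1 Introduction

In a multi-armed bandit problem, a possibly randomized strategy $\pi$ selects at each round $t$ an arm $I_t$ among $K\ge2$ and observes only the reward $X_{I_t,t}$. The usual objective is the sum of the rewards. In the *max K-armed bandit* of Cicirello and Smith (2005), only the largest reward counts. Let
$$G_n^{(k)}=\max_{t\le n}X_{k,t},\qquad G_n^{(\pi)}=\max_{t\le n}X_{I_t,t},\qquad V_n=\max_k\mathbb E[G_n^{(k)}].$$
The expected *extreme regret* is $\mathbb E[R_n]=V_n-\mathbb E[G_n^{(\pi)}]$, and the *relative regret* is $\mathbb E[R_n]/V_n$.

Some restriction on the reward laws is unavoidable (Nishihara et al., 2016). Carpentier and Valko (2014) introduced ExtremeHunter for i.i.d. second-order Pareto rewards, which satisfy $|\mathbb P(X_{k,t}>x)-C_kx^{-\alpha_k}|\le C'x^{-\alpha_k(1+\beta_k)}$. Suppose that the smallest tail index $\alpha^*>1$ belongs to a single arm and that $b\le\min_k\beta_k$. Theorem 2 of Achab et al. (2017) states that ExtremeHunter and its variant ExtremeETC then achieve
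$$\mathbb E[R_n]=O\Big((\log n)^{2(2b+1)/b}\,n^{-(1-1/\alpha^*)}+n^{-(b-1/\alpha^*)}\Big).\tag{1}$$

Later work weakened the assumptions on the tails. The Max-Median algorithm of Bhatt et al. (2021), suitably tuned, has regret $o(1)$ when the best arm satisfies $\beta_k>1/\alpha^*$. QoMax-ETC (Baudry et al., 2022) has regret $o(1)$ without any second-order condition, using an exploration phase of length $\omega(\log n)$.

All these results assume that each arm has the same law at every round. Yet extreme value statistics routinely allows the scale (Einmahl et al., 2016) or the tail index (de Haan and Zhou, 2021) to vary over time. We let both vary, with no smoothness and no limit on the number of changes. We are not aware of earlier extreme regret bounds in such a model.

Fix $1<\alpha_-\le\alpha_+$, $b>0$, $B\ge2$ and $x_0\ge1$. The rewards $X_{k,t}\ge0$ are independent, with survival functions $\bar F_{k,t}(x)=\mathbb P(X_{k,t}>x)$. We denote by $\mathcal C$ the class of instances for which there are Pareto tails $P_{k,t}(x)=C_{k,t}x^{-\alpha_{k,t}}$ with the following properties.

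- **(A1)** For all $k,t$, we have $\alpha_{k,t}\in[\alpha_-,\alpha_+]$, $C_{k,t}\in[1/B,B]$, and $|\bar F_{k,t}(x)-P_{k,t}(x)|\le Bx^{-\alpha_{k,t}(1+b)}$ for $x\ge1$.
- **(A2)** Some arm $k^*$ satisfies $P_{k^*,t}(x)\ge P_{k,t}(x)$ for all $k,t$ and all $x\ge x_0$.

An instance has *gap* $\Delta>0$ if $\alpha_{k,t}\ge\alpha_{k^*,t}+\Delta$ for all $t$ and all $k\ne k^*$. Every instance with nonnegative rewards covered by (1) has a gap and belongs to $\mathcal C$ for suitable constants.

We make two contributions, with a single algorithm called DriftHunter. First, if there is a gap and $\alpha_{k^*,t}=\alpha^*$ for all $t$, then
$$\mathbb E[R_n]=O\big(n^{-(1-1/\alpha^*)}\log n\big).\tag{2}$$
Compared with (1), the power of the logarithm drops from more than 4 to 1, and the second term disappears. The horizon need not be known, and all scales and all suboptimal indices may vary. Theorem 2 also covers a varying $\alpha_{k^*,t}$.

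Second, we remove the gap and find the exact order of the minimax relative regret:
$$\inf_\pi\sup_{\mathcal C}\frac{\mathbb E[R_n]}{V_n}\asymp\varphi_n:=\begin{cases}n^{-\frac{b}{2b+1}\left(\frac{2\alpha_-}{\alpha_+}-1\right)}&\text{if }\alpha_+<2\alpha_-,\\[2pt](\log n)^{-1/2}&\text{if }\alpha_+=2\alpha_-,\\[2pt]1&\text{if }\alpha_+>2\alpha_-.\end{cases}\tag{3}$$
Uniform learning is therefore possible exactly when the tail indices vary by a factor of at most two.

Several ingredients come from earlier work. Achab et al. (2017, Section 5) proposed feeding left-censored rewards to a classical bandit algorithm, and left open the extreme regret of that approach. Our weight update adapts Exp3.P (Auer et al., 2002). For cumulative rewards, changing laws with a fixed best arm were studied by Allesiardo et al. (2016), who also explore in random order, and by Wei and Luo (2018). The aim of combining a logarithmic bound with a worst-case one is that of Bubeck and Slivkins (2012). Our lower bound combines a second-order perturbation in the manner of Hall and Welsh (1984) with a sparse mixture (Ingster, 1997; Donoho and Jin, 2004). An analogous factor of two, on the variance, appears for Gaussian mixtures in Cai et al. (2011).

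Section 2 bounds the extreme regret in terms of missed exceedances. Section 3 presents the algorithm and its guarantees, and Section 4 proves the lower bound in (3). Section 5 shows that (A2) cannot be dropped. The longer proofs are in the Appendix.

## 2 Heterogeneous Pareto rewards: from exceedances to the expected maximum

The constants in $\lesssim$, $\gtrsim$, $\asymp$, the generic constant $A$, and the meaning of "$n$ large" depend only on $(K,\alpha_-,\alpha_+,b,B,x_0)$, and on $\Delta$ when a gap is assumed. We write $\|Y\|_2=(\mathbb E Y^2)^{1/2}$ and $G_t=G_t^{(\pi)}$, with $G_0=0$. The history after round $t$ is $\mathcal F_t$, and $p_{k,t}=\mathbb P(I_t=k\mid\mathcal F_{t-1})$.

Put $\alpha_t=\alpha_{k^*,t}$ and $P_t=P_{k^*,t}$. Letting $x\to\infty$ in (A2) gives $\alpha_t\le\alpha_{k,t}$. Define
$$\bar F_t^\circ=\max_k\bar F_{k,t},\qquad d_{k,t}=P_t-P_{k,t},\qquad e_t(x)=Bx^{-\alpha_t(1+b)},$$
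and let $y_0=(2B^2)^{1/b}$ and $x_1=\max(x_0,y_0)$. By (A1), $|\bar F_{k,t}-P_{k,t}|\le e_t$ on $[1,\infty)$, and
$$\tfrac12P_{k,t}\le\bar F_{k,t}\le\tfrac32P_{k,t}\quad\text{on }[y_0,\infty).\tag{4}$$
Hence, on $[x_1,\infty)$,
$$\tfrac12P_t\le\bar F_t^\circ\le\tfrac32P_t,\qquad 0\le d_{k,t}\le P_t,\qquad \bar F_t^\circ-\bar F_{k,t}\le d_{k,t}+2e_t.\tag{5}$$

Let $\Lambda(x)=\sum_{t\le n}P_t(x)$, and define the scale $v=v_n$ by $\Lambda(v)=1$. Then $\Lambda(x)$ lies between $(v/x)^{\alpha_-}$ and $(v/x)^{\alpha_+}$. For $n$ large and any strategy,
$$(n/B)^{1/\alpha_+}\le v\le(nB)^{1/\alpha_-},\qquad \mathbb P(G_n>x)\le\tfrac32(v/x)^{\alpha_-}\quad(x\ge v).\tag{6}$$
Since also $\mathbb P(G_n^{(k^*)}>v)\ge1-e^{-1/2}$, we have $V_n\asymp v$.

The exceedances of a level $x$ that the strategy misses before passing that level are measured by
$$Z(x)=\sum_{t\le n}\zeta_t(x),\qquad \zeta_t(x)=\mathbb 1\{G_{t-1}\le x\}\sum_kp_{k,t}\big(\bar F_t^\circ(x)-\bar F_{k,t}(x)\big)\ge0.$$
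The next result takes the place of the Fréchet approximation, which is responsible for the second term of (1).

**Theorem 1 (Exceedance bound).** *Let $n$ be large, $\varepsilon\in[1/n,1/2]$ and $\bar\alpha=\alpha_+(1+b)$. If $\|Z(x)\|_2\le\varepsilon(v/x)^{\bar\alpha}$ for all $x\in[\sqrt v,v]$, then*
$$\mathbb E[R_n]\le A\varepsilon v+\int_v^\infty\mathbb E[Z(x)]\,dx.$$
*This remains true if $V_n$ is replaced by the value of any strategy that knows all the laws.*

*Proof.* Fix $x$. Let $\Phi_t=\mathbb P(G_t\le x)$ and $\Pi_{t,s}=\prod_{t<i\le s}(1-\bar F_i^\circ(x))$. Conditioning on $\mathcal F_{t-1}$ gives $\Phi_t=(1-\bar F_t^\circ(x))\Phi_{t-1}+\mathbb E\zeta_t$. Therefore
$$\Phi_s-\Pi_{0,s}=\sum_{t\le s}\Pi_{t,s}\,\mathbb E\zeta_t\in[0,\mathbb EZ]\qquad(s\le n).\tag{7}$$
This identity uses only the independence of the rewards. It shows that every strategy has $\Phi_n\ge\Pi_{0,n}$. The regret against any strategy is thus at most $\int_0^\infty(\Phi_n-\Pi_{0,n})\,dx$, and it suffices to prove $\Phi_n-\Pi_{0,n}\lesssim\varepsilon$ on $[0,v]$.

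Let $M=2\log(1/\varepsilon)$, so that $1\le M\le\sqrt v$. Take $x=v/z$ with $z\in[1,M]$. By (5), $\sum_{t\le n}\bar F_t^\circ(x)\ge z/2$. Let $s$ be the first index at which the partial sum reaches $z/4$. Then $\Pi_{0,s}\le e^{-z/4}$, and $\Pi_{t,n}\le e^{1-z/4}$ for $t\le s$. For $t>s$, $\zeta_t$ vanishes unless $G_s\le x$. By Cauchy–Schwarz and two applications of (7),
$$\Phi_n-\Pi_{0,n}\le e^{1-z/4}\,\mathbb EZ+\|Z\|_2\sqrt{\Phi_s}\le\|Z\|_2\Big(e^{1-z/4}+e^{-z/8}+\|Z\|_2^{1/2}\Big).$$
The right side is at most $4\varepsilon z^{\bar\alpha}e^{-z/8}+(\varepsilon M^{\bar\alpha})^{3/2}\lesssim\varepsilon$.

For $x<v/M$, monotonicity gives $\Phi_n(x)\le\Phi_n(v/M)\le e^{-M/2}+A\varepsilon\lesssim\varepsilon$. ∎

## 3 The DriftHunter algorithm

### 3.1 Notation and a preliminary lemma

Set
$$a=\alpha_+-\alpha_-,\qquad\sigma=2\alpha_--\alpha_+,\qquad\kappa=\frac{b\sigma}{1+2b}.$$
Let $\psi(x)=x^{-\kappa}$ if $\sigma>0$, and $\psi(x)=(\log x)^{-1/2}$ if $\sigma=0$.

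Exceedances of $v$ are too rare to learn from. The following lemma relates the loss at a high level to the loss at lower levels.

**Lemma 1 (Comparison across levels).** *Let $d=d_{k,t}$.*

*(a) If $y>1$ and $x_0^2\le y\le x$, then $d(x)\le2\frac{\log x}{\log y}(y/x)^{\alpha_-}d(y)$.*

*(b) If $x_0\le x\le y$, then $d(x)\le(y/x)^{\alpha_+}d(y)$.*

*Proof.* Write $d(x)=P_t(x)f(\log x)$, where $f(s)=1-(C_{k,t}/C_{k^*,t})e^{-(\alpha_{k,t}-\alpha_t)s}$. The function $f$ is nondecreasing, concave, and nonnegative at $\log x_0$. Monotonicity gives (b). By concavity, $f(s)/(s-\log x_0)$ is nonincreasing for $s>\log x_0$. This gives (a), because $\log(y/x_0)\ge\frac12\log y$. ∎

### 3.2 Description of the algorithm

The algorithm combines a test, which identifies $k^*$ when there is a gap, with a learning rule that needs no gap.

**Certificates.** In a *test round*, the arm is drawn uniformly. Let $\tau_t$ be the number of test rounds before round $t$. For $i\ge1$, let $y_i=2^iy_0$, and let $N_{k,i}(t)$ count the test rounds before $t$ in which arm $k$ was pulled and returned more than $y_i$. With $c=1/(6B^2)$, put
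$$W_{k,l,i}(t)=(1+c)^{N_{k,i}(t)}\,2^{-N_{l,i}(t)}.$$
Arm $k$ is *certified* at round $t$ if there is an $i\ge1$ such that $W_{k,l,i}(t)\ge2^it^4$ for all $l\ne k$.

**Epochs and scores.** Let $m_j=2^j$. Round $t$ belongs to *epoch* $j=\min\{i\ge1:G_{t-1}\le m_i\}$. Epochs thus follow the running maximum, which adapts them to the unknown weight of the tails. Define
$$u_j=m_j^{1/(1+2b)},\qquad r_j=m_j/u_j,\qquad g_j(x)=\mathbb 1\{x>u_j\}\min(x/m_j,1)^a,$$
$$S_j=r_j^\sigma+a\int_1^{r_j}z^{\sigma-1}dz,\qquad\eta_j=\frac1{16K\sqrt{S_j}},\qquad\gamma_j=8K\eta_j.$$
We have $S_j\ge1$ by (12) below, so $\gamma_j\le1/2$.

The score $g_j$ is a censored and rescaled likelihood ratio between Pareto laws of indices $\alpha_-$ and $\alpha_+$. The number $S_j$ acts as a squared signal-to-noise ratio. It tends to infinity exactly when $\sigma\ge0$, and in that case
$$S_j^{-1/2}\lesssim\psi(m_j).\tag{8}$$

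> **Algorithm 1: DriftHunter**
>
> **Input:** $K,\alpha_-,\alpha_+,b,B$.
>
> At the start of each epoch, reset the probability vector $w$ to uniform. At round $t$, in epoch $j$:
>
> 1. If some arm is certified, pull the certified arm with the smallest label.
> 2. Otherwise, if $\tau_t<\log^2t$, play a test round.
> 3. Otherwise, play a *learning round*. Draw $I_t$ from $p_k=(1-\gamma_j)w_k+\gamma_j/K$ and let $Y=g_j(X_{I_t,t})$. Multiply each $w_k$ by $e^{\eta_j\xi_k}$, where $\xi_k=(Y\mathbb 1\{I_t=k\}+3\eta_jY^2)/p_k$, and renormalize.

The algorithm does not use $n$, $\Delta$ or $x_0$. It does use bounds on the parameters, as ExtremeHunter and ExtremeETC do through their confidence widths and exploration length. QoMax-ETC needs no such bounds.

**Computational cost.** DriftHunter stores $K$ weights, and $K$ counters for each level $y_i<G_t$. For fixed $K$, (6) gives expected memory $O(\log n)$ and expected total time $O(n\log n)$.

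### 3.3 Regret analysis

**Controlling the certificates.** Call a round *erroneous* if step 1 pulls an arm other than $k^*$.

**Lemma 2.** *(a) The number $N^{\rm err}$ of erroneous rounds satisfies $\|N^{\rm err}\|_2\le2\sqrt K$.*

*(b) If the instance has gap $\Delta$, the total number $N$ of erroneous, test and learning rounds up to time $n\ge2$ satisfies $\|N\|_2\lesssim\log n$.*

*Proof.* By (4), for $y\ge y_0$,
$$\bar F_{k,t}(y)\le3B^2y^{\alpha_t-\alpha_{k,t}}\bar F_{k^*,t}(y).\tag{9}$$
The type of round $t$ is determined by $\mathcal F_{t-1}$.

(a) Let $k\ne k^*$. A test round multiplies $W_{k,k^*,i}$ by a factor of conditional mean
$$1+\tfrac1K\big(c\bar F_{k,t}(y_i)-\tfrac12\bar F_{k^*,t}(y_i)\big)\le1.$$
Other rounds leave it unchanged. By Markov's inequality, $k$ is certified at round $t$ with probability at most $\sum_{i\ge1}2^{-i}t^{-4}=t^{-4}$. Minkowski's inequality gives $\|N^{\rm err}\|_2\le\sqrt K\sum_tt^{-2}$.

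(b) Fix the smallest $i\ge1$ with $3B^2y_i^{-\Delta}\le c/4$, and let $l\ne k^*$. By (9) and (4), a test round multiplies $1/W_{k^*,l,i}$ by a factor of conditional mean
$$1+\frac1K\Big(\bar F_{l,t}(y_i)-\frac c{1+c}\bar F_{k^*,t}(y_i)\Big)\le1-\frac c{4K}\bar F_{k^*,t}(y_i)\le e^{-\theta},\qquad\theta=\frac{c\,y_i^{-\alpha_+}}{8KB}.$$
So $e^{\theta\tau_t}/W_{k^*,l,i}(t)$ is a nonnegative supermartingale started at 1. Let $\Xi$ be its supremum over $t$ and $l$. Ville's maximal inequality gives $\mathbb P(\Xi\ge s)\le K/s$.

Whenever $k^*$ is not certified, $e^{\theta\tau_t}\le2^it^4\,\Xi$. The number of test rounds is therefore at most $1+\theta^{-1}\log(2^in^4\Xi)$, which has $L^2$ norm $O(\log n)$.

A learning round also requires $\tau_t\ge\log^2t$. It occurs at time $t$ with probability at most $K2^it^4e^{-\theta\log^2t}$. The square roots of these bounds are summable, so the number of learning rounds has bounded $L^2$ norm. ∎

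**Controlling the learning rounds.** Let $\mathcal T_j$ be the set of learning rounds $t\le n$ of epoch $j$, and let
$$L_j=\sum_{t\in\mathcal T_j}\sum_kp_{k,t}\,d_{k,t}(m_j).$$
The following estimate holds however long the epoch lasts. It is proved in Appendix A.1.

**Lemma 3.** *Suppose $\sigma\ge0$. There is a constant $j_0\ge2$, with $u_{j_0}\ge2x_1^2$, such that for all $j\ge j_0$,*
$$\|L_j\|_2\lesssim\psi(m_j),\qquad\mathbb E[L_j]\lesssim\psi(m_j)\,\mathbb P(G_n>m_j/2).$$

**Bounding the extreme regret.** Theorem 1 and these lemmas give our main result, proved in Appendix A.2.

**Theorem 2.** *For $n$ large, DriftHunter satisfies the following on every instance of $\mathcal C$.*

*(i) If the instance has gap $\Delta$, then*
$$\mathbb E[R_n]\lesssim\mu_nV_n\log n,\qquad\text{where }\mu_n=\max_{t\le n}P_t(v_n).$$
*If moreover $\alpha_{k^*,t}=\alpha^*$ for all $t$, then $\mathbb E[R_n]\lesssim n^{-(1-1/\alpha^*)}\log n$.*

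*(ii) If $\alpha_+\le2\alpha_-$, then, with or without a gap,*
$$\mathbb E[R_n]\lesssim\psi(v_n)V_n\lesssim\varphi_nV_n.$$

The number $\mu_n$ is the largest contribution of one round to the sum $\Lambda(v_n)=1$. It equals $1/n$ for identically distributed rewards. In general $\mu_n\le Bv_n^{-\alpha_-}$, so the regret in (i) tends to zero for every $b>0$ and every range $[\alpha_-,\alpha_+]$. By Theorem 1, both bounds also hold against an adaptive oracle that knows all the laws.

## 4 Lower bound on the minimax extreme regret

The lower bound hides a few heavier-tailed rounds at random positions in one arm. When $\sigma>0$, the second-order term of the other rounds erases their trace below a threshold.

**Theorem 3.** *For $n$ large and every strategy, which may know $n$ and all the constants defining $\mathcal C$, some instance of $\mathcal C$ satisfies $\mathbb E[R_n]\gtrsim\varphi_nV_n$.*

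*Proof.* Let $m=n^{1/\alpha_+}\ge e$, and let $c_0\le1/2$ be a small positive constant. Set
$$(u,\delta)=\begin{cases}(m^{1/(1+2b)},\ c_0m^{-\kappa})&\text{if }\sigma>0,\\(1,\ c_0(\log m)^{-1/2})&\text{if }\sigma=0,\\(1,\ c_0)&\text{if }\sigma<0,\end{cases}\qquad\varepsilon=\delta m^{-a}.$$
Then $\delta\asymp c_0\varphi_n$, and
$$\varepsilon\,u^{a+b\alpha_+}\le c_0.\tag{10}$$
This is clear if $u=1$. If $\sigma>0$, it is an equality, because $\delta=c_0(u/m)^{\sigma/2}$, $\sigma/2+a=\alpha_+/2$ and $m/u=u^{2b}$.

*The instances.* We define laws on $[1,\infty)$ by their survival functions for $x\ge1$, with any remaining mass placed at 1:
$$\bar\nu_0(x)=\tfrac12x^{-\alpha_+},\qquad\bar\nu_1(x)=x^{-\alpha_-},\qquad\bar\nu_2(x)=\bar\nu_0(x)-\frac\varepsilon{1-\varepsilon}\big(d(x)-d(u)\big)\mathbb 1\{x<u\}.$$
Here $d=\bar\nu_1-\bar\nu_0$, so that $\frac12x^{-\alpha_-}\le d(x)\le x^{-\alpha_-}$.

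On $[1,u]$ we have $(1-\varepsilon)\bar\nu_2=\bar\nu_0-\varepsilon\bar\nu_1+\varepsilon d(u)$. This is nonincreasing because $\varepsilon u^a\le1/2$, and its value at 1 is at most $1/2\le1-\varepsilon$. As $\bar\nu_2$ is continuous on $[1,\infty)$, it defines a probability law. By (10),
$$|\bar\nu_2(x)-\bar\nu_0(x)|\le2\varepsilon x^{-\alpha_-}\mathbb 1\{x<u\}\le x^{-\alpha_+(1+b)}.$$
Thus $\nu_2$ satisfies (A1) with Pareto tail $\bar\nu_0$.

Choose an arm $k$ that the strategy pulls at most $n/2$ times in expectation when all rewards have law $\nu_0$. For a binary sequence $\omega$, give arm $k$ the law $\nu_1$ when $\omega_t=1$ and $\nu_2$ when $\omega_t=0$. Give all other arms the law $\nu_0$. Each such instance belongs to $\mathcal C$, with $k^*=k$.

Draw the $\omega_t$ independently with mean $\varepsilon$. After averaging over $\omega$, arm $k$ has i.i.d. rewards with law $\nu=\varepsilon\nu_1+(1-\varepsilon)\nu_2$, where
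$$\bar\nu(x)=\bar\nu_0(x)+\varepsilon\,d(\max(x,u))\ge\bar\nu_0(x)\qquad(x\ge1).$$

*The change is hard to detect.* The laws $\nu$ and $\nu_0$ agree on $(1,u]$, and their atoms at 1 differ by $\varepsilon d(u)$. On $(u,\infty)$, their densities $f$ and $f_0$ satisfy $|f-f_0|\le\varepsilon\alpha_+x^{-\alpha_--1}$ and $f_0=\frac12\alpha_+x^{-\alpha_+-1}$.

Bound $(\sqrt f-\sqrt{f_0})^2$ by $(f-f_0)^2/f_0$ at the atom and below $m$, and by $|f-f_0|$ above $m$. The squared Hellinger distance $\mathsf h^2=\int(\sqrt{d\nu}-\sqrt{d\nu_0})^2$ then satisfies
$$\mathsf h^2\le2\varepsilon^2u^{-2\alpha_-}+2\alpha_+\varepsilon^2\int_u^mx^{-\sigma-1}dx+\alpha_+\varepsilon m^{-\alpha_-}.$$
Since $n\varepsilon^2=\delta^2m^\sigma$ and $n\varepsilon m^{-\alpha_-}=\delta$, in all three cases
$$n\mathsf h^2\lesssim\delta^2m^\sigma\Big(u^{-\sigma}+\int_u^mx^{-\sigma-1}dx\Big)+\delta\lesssim c_0.$$
Fix $c_0$ so that $\mathrm{TV}(\nu^{\otimes n},\nu_0^{\otimes n})\le\sqrt{n\mathsf h^2}\le1/4$. In the averaged model, arm $k$ is then pulled at most $3n/4$ times in expectation.

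*Missing the change is costly.* For $x\ge m$ we have $n\bar\nu(x)\le(m/x)^{\alpha_-}$. Apply (7) to the averaged model, where $\bar F_t^\circ=\bar\nu$ and $\Pi_{0,n}$ is the distribution function of $G_n^{(k)}$. For $x\ge8m$, we have $\Pi_{t,n}\ge7/8$ and $\mathbb P(G_{t-1}>x)\le1/8$. Therefore $\sum_t\mathbb P(G_{t-1}\le x,\,I_t\ne k)\ge n/4-n/8$, and
$$\mathbb E[G_n^{(k)}]-\mathbb E[G_n]\ge\int_{8m}^\infty\frac78\cdot\frac n8\cdot\frac\varepsilon2x^{-\alpha_-}dx\gtrsim\delta m.$$

The average over $\omega$ of the regret is at least this quantity. The average of $V_n$ is at most $K\big(m+\int_m^\infty n\bar\nu(x)\,dx\big)\lesssim m$. Hence some $\omega$ has regret $\gtrsim\delta V_n$. ∎

**Corollary 1.** *The minimax relative regret on $\mathcal C$ is given by (3), and DriftHunter attains it. Moreover, $\inf_\pi\sup_{\mathcal C}\mathbb E[R_n]\to0$ if and only if $2\alpha_--\alpha_+>2+1/b$. In that case it has order $n^{-(\kappa-1)/\alpha_+}$.*

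*Proof.* The first claim follows from Theorems 2(ii) and 3, together with $\mathbb E[R_n]\le V_n$. The stated condition is $\kappa>1$. Under it, Theorem 2(ii) and (6) give $\mathbb E[R_n]\lesssim v^{1-\kappa}\lesssim n^{(1-\kappa)/\alpha_+}$. In every case, Theorem 3 and (6) give a worst-case regret $\gtrsim n^{1/\alpha_+}\varphi_n$. This matches the upper bound if $\kappa>1$, and does not vanish otherwise. ∎

## 5 On the need for a heaviest arm

For cumulative rewards, one can compete with the best fixed arm without assuming that any arm is best at every round. This fails for the maximum, because the better of two crossing tails depends on the rewards still to come.

**Proposition 1.** *Suppose $\alpha_-<\alpha_+$. For $n$ large and every strategy, some instance satisfying (A1) has $\mathbb E[R_n]\gtrsim V_n$.*

The proof is in Appendix A.3. Thus (A2) cannot simply be removed from Theorem 2(ii), however short the nondegenerate interval $[\alpha_-,\alpha_+]$ is.

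## 6 Conclusion

Identically distributed rewards are not needed in the max K-armed bandit problem. With separated tail indices, an anytime algorithm improves the bound (1) while the laws change at every round. Without separation, the same algorithm attains the minimax relative regret, which vanishes exactly when $\alpha_+\le2\alpha_-$.

We have treated $K$ as fixed, and we do not prove a matching lower bound for Theorem 2(i). We also leave open whether the rates (3) can be attained without knowing $\alpha_-$ and $\alpha_+$.

## A Appendix

### A.1 Proof of Lemma 3

Let $Q_j=\sqrt{S_j}/(64K(1+2b))$. Since $\sigma\ge0$, we can choose $j_0\ge2$ such that $Q_j\ge2B^2$ and $u_j\ge2x_1^2$ for all $j\ge j_0$. Fix such a $j$, drop it from the subscripts, and write $*$ for $k^*$.

**Step 1: moments of the score.** Let $\lambda$ be the probability measure on $[u,m]$ with an atom $r^{-a}$ at $u$ and density $a(y/m)^a/y$ on $(u,m)$. Then
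$$g(x)=\int\mathbb 1\{y<x\}\,\lambda(dy),\qquad g(x)^2=\int\mathbb 1\{y<x\}\chi(y)\,\lambda(dy),\tag{11}$$
where $\chi(u)=r^{-a}$ and $\chi(y)=2(y/m)^a$ for $y>u$. Put
$$J(q)=\int(m/y)^q\,\lambda(dy)=r^{q-a}+a\int_1^rz^{q-a-1}dz.$$
For either sign of $\sigma$,
$$S=J(\alpha_-)\ge1.\tag{12}$$
Here $a\le\alpha_-$, so we also have $r^\sigma\le S\le J(\alpha_+)\le2r^{\alpha_-}$.

Fix a round $t$ and set
$$q_k=\mathbb E[g(X_{k,t})],\qquad s_k=\mathbb E[g(X_{k,t})^2],\qquad\delta_k=\int d_{k,t}\,d\lambda,\qquad\bar e=\int e_t\,d\lambda.$$
By (11), $q_k=\int\bar F_{k,t}\,d\lambda$ and $s_k=\int\bar F_{k,t}\chi\,d\lambda$. Since $0\le\chi\le2$,
$$q_*-q_k\ge\delta_k-2\bar e,\qquad s_*-s_k\le2\delta_k+4\bar e.\tag{13}$$

On $[u,m]$, (5) gives $\bar F_{k,t}(y)\chi(y)\le3P_t(m)(m/y)^{\alpha_+-a}$, and $\alpha_+-a=\alpha_-$. Also $\log m/\log y\le1+2b$ there, so Lemma 1(a) gives $d_{k,t}(y)\ge(m/y)^{\alpha_-}d_{k,t}(m)/(2(1+2b))$. Integrating both bounds yields
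$$s_k\le\hat s:=3SP_t(m),\qquad\delta_k\ge\frac{S\,d_{k,t}(m)}{2(1+2b)}.\tag{14}$$

Finally, $y^b\ge u^b=\sqrt r$, so $e_t(y)\le B^2P_t(m)\big(m/(y\sqrt r)\big)^{\alpha_t}$. Bounding the power $\alpha_t$ by the sum of the powers $\alpha_+$ and $\alpha_-$ gives
$$\bar e\le B^2P_t(m)\big(r^{-\alpha_+/2}J(\alpha_+)+r^{-\alpha_-/2}S\big)\le B^2P_t(m)\big(2r^{\sigma/2}+\sqrt{2S}\big)\le4B^2\sqrt S\,P_t(m).\tag{15}$$

**Step 2: one learning round.** Suppose that $t$ is a learning round of the epoch, with weights $w$ before the update and $w'$ after it. Write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$, and put $\bar s=\sum_kp_ks_k$ and $\bar\delta=\sum_kw_k\delta_k$.

We have $p_k\ge\max(w_k/2,8\eta)$, $\eta\le1/32$ and $0\le Y\le1$. Thus $0\le\eta\xi_k\le1$, and
$$\mathbb E_t\xi_k=q_k+\frac{3\eta\bar s}{p_k},\qquad\mathbb E_t\xi_k^2\le\frac{2s_k}{p_k}+\frac{18\eta^2\bar s}{p_k^2}\le\frac{2s_k+\bar s}{p_k}.$$
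Now $w_*/w'_*=\sum_kw_ke^{\eta(\xi_k-\xi_*)}$. Using $e^z\le1+z+z^2$ for $z\le1$, and $(\xi_k-\xi_*)^2\le\xi_k^2+\xi_*^2$, we obtain
$$\mathbb E_t\frac{w_*}{w'_*}-1\le-\eta\sum_kw_k(q_*-q_k)+\eta^2\sum_k\frac{w_k}{p_k}(4\bar s+2s_k)+\frac{2\eta^2}{p_*}(s_*-\bar s).$$

By (13) and (14), the first term is at most $-\eta\bar\delta+2\eta\bar e$, and the second is at most $12K\eta^2\hat s$. For the third, we use $s_*-\bar s\le2\bar\delta+4\bar e+\gamma\hat s$ and $2\eta^2/p_*\le\eta/4$. It is therefore at most $\eta\bar\delta/2+\eta\bar e+2K\eta^2\hat s$.

Let $\ell_t=\sum_kw_kd_{k,t}(m)$. Adding the three bounds and using (14), (15) and the value of $\eta$,
$$\mathbb E_t\frac{w_*}{w'_*}-1\le-\frac{\eta\bar\delta}2+3\eta\bar e+14K\eta^2\hat s\le-Q\ell_t+B^2P_t(m).$$

Let $h_t=\sum_kp_k\bar F_{k,t}(m)$ be the conditional probability that round $t$ ends the epoch. By (4) and $w_k\le2p_k$,
$$P_t(m)=\ell_t+\sum_kw_kP_{k,t}(m)\le\ell_t+4h_t.\tag{16}$$
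Since $Q\ge2B^2$, it follows that
$$\mathbb E_t\frac{w_*}{w'_*}\le\exp\big(-Q\ell_t/2+4B^2h_t\big).\tag{17}$$

**Step 3: summing over the epoch.** If the epoch does not start by round $n$, then $L_j=0$. Otherwise, condition on the history preceding its first round. Set $\ell_t=h_t=0$ for $t\notin\mathcal T_j$, and let $U=\sum_t\ell_t$ and $H=\sum_th_t$.

The epoch ends at most once, so $\mathbb E_t\sum_{s\ge t}h_s\le1$. Since $H^2\le2\sum_th_t\sum_{s\ge t}h_s$, we get $\mathbb EH^2\le2$.

Keep the weights of this epoch frozen outside $\mathcal T_j$. By (17), the process
$$w_*^{-1}\exp\Big(\sum_{s\le t}\big(Q\ell_s/2-4B^2h_s\big)\Big),$$
with $w_*$ taken after round $t$, is a supermartingale started at $K$. As $w_*\le1$, we have $\mathbb E\exp(QU/2-4B^2H)\le K$. The inequality $(z^+)^2\le2e^z$ then gives
$$\|QU/2\|_2\le\sqrt{2K}+4\sqrt2B^2.$$

By (5) and (16),
$$L_j\le U+\gamma\sum_{t\in\mathcal T_j}P_t(m)\le2U+4\gamma H.$$
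The conditional $L^2$ norm of $L_j$ is therefore $O(S^{-1/2})$. The epoch can start by round $n$ only if $G_n>m/2$. Removing the conditioning and using (8) proves both claims. ∎

### A.2 Proof of Theorem 2

**(i)** By (9), $\bar F_t^\circ(x)=\bar F_{k^*,t}(x)$ for all $t$ once $x$ exceeds a constant. For $x\ge\sqrt v$, only the $N$ rounds of Lemma 2(b) contribute to $Z(x)$. Hence
$$Z(x)\le\tfrac32N\max_{t\le n}P_t(x)\le\tfrac32N\mu_n\max\big\{(v/x)^{\alpha_-},(v/x)^{\alpha_+}\big\}.$$
We have $1/n\le\mu_n\le Bv^{-\alpha_-}$. For $n$ large, Theorem 1 therefore applies with $\varepsilon=A\mu_n\log n$. Moreover, $\int_v^\infty\mathbb EZ(x)\,dx\lesssim v\mu_n\log n$. Since $V_n\asymp v$, this proves the first bound.

If $\alpha_t=\alpha^*$ for all $t$, then $v^{\alpha^*}=\sum_{t\le n}C_{k^*,t}\in[n/B,nB]$. Thus $\mu_n\le B^2/n$, and the second bound follows.

**(ii)** Let $N'$ count the rounds up to $n$ that are erroneous, are test rounds, or belong to an epoch $j<j_0$. There are at most $1+\log^2n$ test rounds. By (4), every pull exceeds $m_{j_0}$ with conditional probability at least $m_{j_0}^{-\alpha_+}/(2B)$. The time spent in epochs $j<j_0$ is thus dominated by a geometric variable. With Lemma 2(a), this gives $\|N'\|_2\lesssim\log^2n$.

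Put $\alpha'=(1+\alpha_-)/2$. Then $1<\alpha'<\alpha_-$, $\kappa<\alpha_-/2<\alpha'$ and $\kappa\le b\alpha_-$.

A round of epoch $j\ge j_0$ contributes to $Z(x)$ only if $x>m_j/2$. For such $x$,
$$d_{k,t}(x)\lesssim(m_j/x)^{\alpha'}d_{k,t}(m_j).$$
This follows from Lemma 1(b) if $x\le m_j$. It follows from Lemma 1(a) if $x>m_j$, because $\log x/\log m_j\lesssim(x/m_j)^{\alpha_--\alpha'}$.

We now use (5), the identity $d_{k^*,t}=0$, and the bound $\sum_te_t(x)\le B^2x^{-b\alpha_-}\Lambda(x)$. For $x\ge x_1$, they give
$$Z(x)\lesssim N'x^{-\alpha_-}+x^{-b\alpha_-}\Lambda(x)+\sum_{j\ge j_0:\ m_j<2x}(m_j/x)^{\alpha'}L_j.\tag{18}$$
Since $\alpha'>\kappa$, geometric summation gives, for $x\ge2$,
$$\sum_{j:\ m_j<2x}(m_j/x)^{\alpha'}\psi(m_j)\lesssim\psi(x).\tag{19}$$
By (6), both $v^{-\alpha_-}\log^2n$ and $v^{-b\alpha_-}$ are $O(\psi(v))$.

*Levels below $v$.* For $x\in[\sqrt v,v]$, Lemma 3, (18) and (19) give
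$$\|Z(x)\|_2\lesssim x^{-\alpha_-}\log^2n+x^{-b\alpha_-}(v/x)^{\alpha_+}+\psi(x)\lesssim\psi(v)(v/x)^{\bar\alpha}.$$
Theorem 1 thus applies with $\varepsilon=A\psi(v)$, which lies in $[1/n,1/2]$ for $n$ large by (6).

*Levels above $v$.* The first two terms of (18) contribute $O(v\psi(v))$ to $\int_v^\infty\mathbb EZ(x)\,dx$. Up to a constant factor, the last term contributes at most
$$v\sum_{j\ge j_0:\ m_j<2v}(m_j/v)^{\alpha'}\,\mathbb EL_j+\sum_{j\ge j_0:\ m_j\ge2v}m_j\,\mathbb EL_j.$$
The first part is $O(v\psi(v))$ by Lemma 3 and (19). In the second part, Lemma 3 and (6) give $\mathbb EL_j\lesssim\psi(v)(v/m_j)^{\alpha_-}$. Since $\alpha_->1$, this part is also $O(v\psi(v))$.

Theorem 1 now gives $\mathbb E[R_n]\lesssim v\psi(v)\asymp\psi(v)V_n$. Finally, $\psi(v)\lesssim\varphi_n$ by (6). ∎

### A.3 Proof of Proposition 1

Keep $m=n^{1/\alpha_+}$ and the laws $\nu_0,\nu_1$ of Section 4. Let $\varepsilon=\delta m^{-a}$, where $\delta>0$ is a constant chosen below. Since $a>0$, we have $\varepsilon\to0$. Fix $\rho\in(0,1/2)$ and let $n_1=\lfloor\rho n\rfloor$.

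In each round $t\le n_1$, independently, give arm 2 the law $\nu_1$ with probability $\varepsilon$ and $\nu_0$ otherwise. In these rounds the other arms have survival function $x^{-\alpha_+}$. After round $n_1$, all arms have survival function $Cx^{-\alpha_+}$, where $C\in\{1/2,1\}$. All laws are supported on $[1,\infty)$, and every realization satisfies (A1).

Average over the laws of arm 2. At $x=mz\ge1$, the survival functions of arms 1 and 2 in the first phase are $\phi_1(z)/n$ and $\phi_2(z)/n$, where
$$\phi_1(z)=z^{-\alpha_+},\qquad\phi_2(z)=\tfrac{1-\varepsilon}2z^{-\alpha_+}+\delta z^{-\alpha_-}.$$
Let $f$ be the expected fraction of the first $n_1$ rounds that a strategy spends on arm 2. It does not depend on $C$. Bonferroni's inequalities give
$$\Big|\mathbb P(G_{n_1}>mz)-\frac{n_1}n\big((1-f)\phi_1(z)+f\phi_2(z)\big)\Big|\le\rho^2\big(\phi_1(z)+\phi_2(z)\big)^2.$$

The maximum $G'$ of the second phase is independent of $G_{n_1}$, and its law does not depend on the strategy. Hence
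$$\mathbb E[G_n]=\mathbb E[G']+m\int_{1/m}^\infty\mathbb P(G'\le mz)\,\mathbb P(G_{n_1}>mz)\,dz.$$
The probability $\mathbb P(G'\le mz)$ is at most $\exp(-z^{-\alpha_+}/4)$ and converges to $\exp(-C(1-\rho)z^{-\alpha_+})$. By dominated convergence, the values of two strategies with fractions $f'$ and $f$ differ by
$$m\big[\rho(f'-f)D(C)+O(\rho^2)+o(1)\big],\tag{20}$$
uniformly over strategies as $n\to\infty$. Here
$$D(C)=\int_0^\infty e^{-Cz^{-\alpha_+}}\big(\delta z^{-\alpha_-}-\tfrac12z^{-\alpha_+}\big)dz=C^{1/\alpha_+-1}\big(\delta J_-C^{a/\alpha_+}-\tfrac12J_+\big),$$
with $J_\pm=\int_0^\infty e^{-z^{-\alpha_+}}z^{-\alpha_\pm}dz$. We also used $D(C(1-\rho))=D(C)+O(\rho)$.

Choose $\delta$ so that $D(3/4)=0$. Since $a>0$, we have $D(1/2)<0<D(1)$. If $f\le1/2$, take $C=1$ and compare with always pulling arm 2. If $f>1/2$, take $C=1/2$ and compare with always pulling arm 1.

For a small fixed $\rho$, (20) shows that the average regret is $\gtrsim m$. The average of $V_n$ is at most the sum of the values of the $K$ arms in the averaged model, which is $O(m)$. Some realization therefore has $\mathbb E[R_n]\gtrsim V_n$. ∎
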